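# Optimal Prefix Codes below the Anti-Uniform Threshold: How Slowly the Codeword Lengths Can Grow

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonincreasing distribution with infinite support, let $\alpha_i=p_i/(p_i+p_{i+1}+\cdots)$. Liu and Yan showed that the codeword lengths $l_i=i$ are optimal if all $\alpha_i\ge(3-\sqrt5)/2$. We study what remains true under a weaker bound $\alpha_i\ge a$. Let $M(a)$ be the supremum of $\limsup i/l_i$ over all such sources and their optimal binary prefix codes. We determine $M(a)$ exactly for $a>(5-\sqrt{21})/2$, where it is an infinite staircase with values $1$, $2$ and $2+1/k$, $k\ge1$. As $a\to0$, we prove
$$M(a)=\frac{\ln2}{a}+\frac{1+o(1)}{2a\log_2^2(1/a)}.$$
The Golomb code of the geometric source gives only $(\ln 2)/a+O(1)$, so it misses the extremal value by an unbounded amount.

## I. Introduction and Motivation

Let $\mathcal P=(p_1,p_2,\ldots)$, with $p_1\ge p_2\ge\cdots>0$, be the distribution of a memoryless source on $\mathcal X=\{1,2,\ldots\}$. Its tails and *hazard rates* are
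$$T_i\triangleq\sum_{j\ge i}p_j,\qquad \alpha_i\triangleq p_i/T_i .$$
Huffman's algorithm [1] does not apply to such a source. An optimal prefix code exists when the entropy is finite [2], but explicit solutions are known only for special families.

The basic family is the geometric one, $\alpha_i\equiv a$. By the work of Golomb [3] and of Gallager and Van Voorhis [4], this source has an optimal code with
$$m(a)\triangleq\max\{m:(1-a)^{m-1}+(1-a)^m\ge1\}=\frac{\ln2}{a}+O(1)$$
codewords of each large length. Golin [5] described all its optimal codes. Humblet [6] treated rapidly decreasing tails. Abrahams [7] and Kato, Han and Nagaoka [8] gave sufficient conditions under which an optimal code comes from finite reduced sources.

A source whose optimal lengths are $l_i=i$ is called *anti-uniform* [9]. Recently, Liu and Yan [10, Theorem 6 and Remark 2] showed that a lower bound on the hazard rates is enough for this: it suffices that all $\alpha_i\ge a_\star\triangleq(3-\sqrt5)/2$. To measure what a smaller bound still implies, let $\mathcal H(a)$ be the class of sources with all $\alpha_i\ge a$, where $0<a<1$, and put
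$$M(a)\triangleq\sup\ \limsup_{i\to\infty}\frac{i}{l_i}. \tag{1}$$
The supremum is over $\mathcal P\in\mathcal H(a)$ and all optimal binary prefix codes for $\mathcal P$. Thus $l_i\ge(1-o(1))\,i/M(a)$ is the best linear lower bound valid in the class.

The constant $a_\star$ is exactly where $m(a)$ passes from $1$ to $2$, which suggests that $M(a)=m(a)$ in general. Abrahams' sources point the same way. Her condition with period $m$ includes $p_k\le\sum_{j\ge1}p_{k+jm-1}$ for all large $k$. Summing over $k\ge i$ gives $m\le m(a)$ for a source in $\mathcal H(a)$.

We show that this guess is false and find the size of the error. Our contributions are as follows.

1. We determine $M(a)$ for $a>(5-\sqrt{21})/2\approx0.2087$. As $a$ decreases, $M(a)=m(a)$ holds down to $a_\infty\approx0.2637$ and fails immediately below it (Theorem 3).
2. We construct explicit sources in $\mathcal H(a)$ for which, when $a$ is small, a Golomb code of parameter well above $m(a)$ is optimal (Theorem 4). A converse for the whole class shows that the excess is asymptotically the largest possible, including its constant (Theorem 5).
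3. We show that the failure persists under two-sided bounds $a\le\alpha_i\le b$ once $1/a-1/b$ is large, and find its asymptotic size there too (Theorem 6).

## II. Preliminary

This section fixes the notation and states the earlier results that we use.

### A. Notations

Throughout, $\theta\triangleq1-a$ and $x_+\triangleq\max\{x,0\}$. Implied constants are absolute. A source in $\mathcal H(a)$ satisfies
$$p_i\ge aT_i,\qquad T_{i+1}\le\theta T_i. \tag{2}$$
The lengths $l_i=i$ have mean $\sum T_i\le1/a$, so the entropy is finite and optimal codes exist. After permuting equiprobable symbols, we take optimal lengths to be nondecreasing. In constructions we use unnormalized weights.

For $A\subseteq\mathcal X$, let $P(A)\triangleq\sum_{i\in A}p_i$ be its weight and $K(A)\triangleq\sum_{i\in A}2^{-l_i}$ its Kraft sum. A code is *complete* if $K(\mathcal X)=1$. Every optimal code is complete, since otherwise a long codeword could be shortened.

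We identify a node of a complete code tree with the set of symbols below it. A node at depth $d$ then has Kraft sum $2^{-d}$. In the spirit of [5], we describe the tree by the numbers $q_d\ge1$ of internal nodes at depth $d$. There are $n_d=2q_{d-1}-q_d$ leaves at depth $d$. The set $X_d\triangleq\{i:l_i>d\}$ has $K(X_d)=q_d2^{-d}$, and
$$N_d\triangleq\#\{i:l_i\le d\}=1-q_d+\sum_{c=0}^{d-1}q_c. \tag{3}$$
Since $N_{l_i-1}<i\le N_{l_i}$, we have $\limsup i/l_i\le\limsup N_d/d$. If $N_d/d$ converges, then $i/l_i$ has the same limit.

### B. Known Optimality Criteria

The Golomb code $\mathcal G_m$ has $2^{d_0}-m$ codewords of length $d_0=\lceil\log_2m\rceil$, and $m$ codewords of each greater length.

**Theorem 1** [4]. *If $\theta^m+\theta^{m+1}\le1<\theta^{m-1}+\theta^m$, then $\mathcal G_m$ is optimal for $p_i=a\theta^{i-1}$.*

When $\theta^{m-1}+\theta^m=1$, the code $\mathcal G_{m-1}$ is optimal, and continuity in $\theta$ shows that $\mathcal G_m$ is as good. Hence $M(a)\ge m(a)$ for every $a$.

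**Theorem 2** [11], [12]. *A complete prefix code for a finite source is optimal if it has either of the following properties.*

1. *Sibling property (Gallager): the nonroot nodes can be listed by nonincreasing weight with siblings adjacent.*
2. *Strong monotonicity (Congero and Zeger): $P(A)\ge P(B)$ whenever $K(A)>K(B)$ and both Kraft sums are powers of two.*

## III. Properties of Optimal Code Trees

We first carry Theorem 2 over to infinite sources. We then prove two lemmas for trees with few nodes per level, and two for trees with many.

**Lemma 1.** *Consider a complete code for a source in $\mathcal H(a)$.*

1. *If the code is optimal and $K(A)\ge2K(B)$, then $P(A)\ge P(B)$.*
2. *If the code has either property in Theorem 2, then it is optimal.*

*Proof.* Part 1 is a variant of the exchange argument in [12]. Add $1$ to the lengths in $A$ and subtract $1$ from those in $B$. The Kraft sum changes by $K(B)-K(A)/2-K(A\cap B)/2\le0$, so a prefix code with the new lengths exists. The mean length changes by $P(A)-P(B)$, which must therefore be nonnegative.

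For part 2, cut the tree at depth $D$ and regard each internal node there as one symbol. The finite code inherits the property, so it is optimal for the merged source. Any code for $\mathcal P$ yields a code for the merged source of no greater mean length, by keeping the shortest codeword in each group. Thus every code for $\mathcal P$ has mean length at least $\sum p_i\min\{l_i,D\}$. Let $D\to\infty$. ∎

In the rest of this section, the code is optimal for a source in $\mathcal H(a)$.

**Lemma 2.** *For every $d$, we have $q_d\le1+\theta^2/a\le1/a$.*

*Proof.* Let $i$ be the first symbol of $X_d$. The set $X_d\setminus\{i,i+1\}$ has Kraft sum at least $(q_d-1)2^{-d}$. Its Kraft terms are nonincreasing powers of two below $2^{-d}$. It therefore contains $q_d-1$ disjoint sets of Kraft sum $2^{-d}$, the last possibly infinite. Each weighs at least $p_i$ by Lemma 1. By (2), $(q_d-1)aT_i\le T_{i+2}\le\theta^2T_i$. ∎

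Let $a_1\approx0.2451$ be the root of $\theta^2+\theta^3=1$. For $a\in[a_1,a_\star]$ define
$$F(z)\triangleq\min\Big\{\frac{\theta}{2-z},\frac1{3-2z}\Big\},\qquad z_1\triangleq\theta^3,\qquad z_{k+1}\triangleq F(z_k).$$
Put $z_\infty\triangleq\min\{1/2,1-\sqrt a\}$. In this range $\theta^3<1/2$ and $\theta^2(1+\sqrt a)<1$, so $z_1<z_\infty$. The map $F$ is increasing, and $z<F(z)<z_\infty$ for $0\le z<z_\infty$. Hence $z_k$ increases strictly to $z_\infty$.

Each function $z_k-a/\theta^2$ is continuous and strictly decreasing in $a$, and is negative at $a_\star$. For $k=1$ it vanishes at $a_1$, because
$$\theta^5+\theta-1=(\theta^3+\theta^2-1)(\theta^2-\theta+1).$$
Consequently the equation
$$z_k=a/\theta^2 \tag{4}$$
has a unique root $a_k$ in $[a_1,a_\star]$. These roots increase strictly to the root $a_\infty$ of $z_\infty=a/\theta^2$. Since $a_\infty>1/4$, it solves
$$a=(1-a)^2(1-\sqrt a).$$
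Numerically, $a_2\approx0.2552$, $a_3\approx0.2612$ and $a_\infty\approx0.2637$.

**Lemma 3.** *Let $a\in[a_1,a_\star]$ and $k\ge1$. If $q_d=q_{d+k}=3$ and $q_c=2$ for $d<c<d+k$, then $a\le a_k$.*

*Proof.* We must show that $a/\theta^2\le z_k$. Let $i$ be the first symbol of $X_d$.

If $k=1$, then $n_{d+1}=3$. Removing the first five symbols of $X_d$ leaves Kraft sum at least $2^{-d}$. Lemma 1 gives $aT_i\le p_i\le T_{i+5}\le\theta^5T_i$, as required.

Now let $k\ge2$, and put
$$\mu_c\triangleq\inf\{P(A):A\subseteq X_c,\ K(A)\ge2^{-c}\}.$$
For $c=d+k-1$ we have $n_{c+1}=1$. Removing the first three symbols of $X_c$ leaves Kraft sum at least $2^{-c}$. Thus $\mu_c\le z_1P(X_c)$.

Suppose that $d\le c<d+k-1$ and $\mu_{c+1}\le zP(X_{c+1})$, with $z\le1/2$. Scale so that $P(X_{c+1})=1$. There are two or four symbols of length $c+1$. Let $p\le p'$ be the weights of the last two, and put $S=1+p+p'$.

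The set $X_{c+1}$ is admissible for $\mu_c$. So is any set admissible for $\mu_{c+1}$ together with the symbol of weight $p$. Hence
$$\mu_c\le\min\{1,z+p\},\qquad S\ge\max\{(1+p)/\theta,\ 1+2p\},$$
where the second bound uses (2) and $p'\ge p$. The quotient of these bounds is nondecreasing for $p\le1-z$, since $z\le1/2$, and decreasing afterwards. At $p=1-z$ it equals $F(z)$. Therefore $\mu_c\le F(z)S$.

For $c>d$ we have $S=P(X_c)$, so the step can be repeated. At $c=d$ we have $n_{d+1}=4$ and $S=T_{i+2}$. By Lemma 1,
$$aT_i\le p_i\le\mu_d\le z_kT_{i+2}\le z_k\theta^2T_i.\qquad∎$$

For $d\ge0$, let $s_d$ be half the total weight of the two heaviest nodes at depth $d+1$. In particular, $s_0=1/2$.

**Lemma 4.** *The following statements hold.*

1. *If $K(A)\ge2^{-d}$, then $P(A)\ge s_d$.*
2. *Every internal node at depth $d$ weighs at most $2s_d$. At most one symbol of $X_d$ weighs more than $s_d$.*
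3. *For $d\ge1$, we have $s_{d-1}\ge\frac32s_d$.*
4. *If $1\le k\le d$ and $q_{d-1}\ge2^{k-1}$, then $s_{d-k}\le2^ks_{d-1}$.*
5. *If $1\le k\le d$ and $x<2^{-k}s_{d-k}$, then at most $2^k$ symbols have weight in $(s_d,x]$.*

*Proof.* Part 1 is Lemma 1 with $B$ the heaviest node at depth $d+1$. For part 2, an internal node at depth $d$ is covered by two nodes at depth $d+1$, and so is any pair of symbols of $X_d$.

For part 3, choose two nodes at depth $d$ that cover the two heaviest nodes at depth $d+1$. The latter weigh $2s_d$. The remainder has Kraft sum $2^{-d}$, so it weighs at least $s_d$. Hence $2s_{d-1}\ge3s_d$.

For part 4, a union of $2^{k-1}$ internal nodes at depth $d-1$ has Kraft sum $2^{k-d}$ and weight at most $2^ks_{d-1}$. Apply part 1.

If part 5 failed, part 2 would give $2^k$ symbols, each of length at most $d$ and weight at most $x$. Their Kraft sum is at least $2^{k-d}$ and their total weight is below $s_{d-k}$. This contradicts part 1. ∎

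The next lemma is the main step of the converse. Define
$$k_j\triangleq\lfloor\log_2j\rfloor,\qquad\sigma(t)\triangleq\sum_{j=2}^{t-1}k_j=t\log_2t+O(t),$$
and, for $0<w<1$,
$$\psi(w)\triangleq\int_0^\infty(e^{-u}-1+w)_+\,du=w+(1-w)\ln(1-w)=\frac{w^2}2+O(w^3).$$

**Lemma 5.** *Let $t$ be an integer with $3\le t\le1/(25a)$. There are numbers $\delta_d$, with $|\delta_d|\le5$ and $\delta_d\le\ln\frac{s_{d-1}}{2s_d}$, such that for all $D$,*
$$aN_D\le D\big(\ln2+\psi(at)\big)+\big(1-a\sigma(t)\big)\sum_{d=1}^D\delta_d+C_t. \tag{5}$$
*The constant $C_t$ depends only on $t$.*

*Proof.* Let $R(x)\triangleq\sum_{p_i\le x}p_i$. By (2), $aR(x)\le x$. For $s>0$,
$$\int_s^\infty\frac{R(x)}{x^2}\,dx=\sum_i\min\{1,p_i/s\}.$$
Symbols of length at most $D$ weigh at least $s_D$, and $R\le1$. Therefore
$$aN_D\le2+\sum_{d=1}^DI_d,\qquad I_d\triangleq a\int_{s_d}^{s_{d-1}}\frac{R(x)}{x^2}\,dx. \tag{6}$$
Only symbols of $X_{d-1}$ contribute to $I_d$. Lemma 4(2) and Lemma 2 thus give
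$$I_d\le a\sum_{i\in X_{d-1}}\min\{1,p_i/s_d\}\le a(n_d+2q_d)\le4aq_{d-1}\le4. \tag{7}$$

Put $g_d\triangleq\ln(s_{d-1}/s_d)$. Call $d$ *wide* if $q_{d-1}\ge t$, and *narrow* otherwise. Set
$$\delta_d\triangleq\begin{cases}\min\{g_d,5\}-\ln2,&d\text{ wide},\\ \ln(3/4),&d\text{ narrow}.\end{cases}$$
The stated bounds on $\delta_d$ follow from Lemma 4(3). We claim that, for $d\ge\log_2t$,
$$I_d+E_d\le\ln2+\delta_d+\psi(at),\qquad\text{where }E_d\triangleq a\sum_{j=2}^{t-1}\sum_{h=0}^{k_j-1}\delta_{d-h}. \tag{8}$$

*Case 1: $d$ is wide and $g_d\le5$.* Write $x=s_de^u$, and let $\nu(u)$ count the symbols with weight in $(s_d,x]$. Then $R(x)\le s_d/a+\nu(u)x$, so
$$\frac{aR(x)}x\le\min\{1,e^{-u}+a\nu(u)\}\le1+(e^{-u}-1+at)_+-a\,(t-\nu(u))_+ .$$
For the last step, use the first entry of the minimum when $\nu(u)\ge t$ and the second otherwise. Integration gives
$$I_d\le g_d+\psi(at)-a\int_0^{g_d}(t-\nu(u))_+\,du. \tag{9}$$

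For $2\le j<t$, put
$$u_j\triangleq\ln\frac{s_{d-k_j}}{2^{k_j}s_d}\ \ge\ \sum_{h=0}^{k_j-1}\delta_{d-h}.$$
Lemma 4(4) gives $u_j\le g_d$, and Lemma 4(5) gives $\nu(u)\le j$ for $0\le u<u_j$. Now $(t-\nu)_+$ is the number of integers $j$ with $\nu\le j<t$. So the integral in (9) is at least $\sum_ju_j\ge E_d/a$. As $g_d=\ln2+\delta_d$, this proves (8).

*Case 2: all other $d$.* We first show that every inner sum in $E_d$ is at most $5$. If all its indices are narrow, it is negative. Otherwise let $c$ be its largest wide index, and $c-k+1$ its smallest index. The terms after $c$ are negative, and $\delta_c\le5-\ln2$. By Lemma 4(4), the terms before $c$ add up to at most
$$\ln\frac{s_{c-k}}{2^{k-1}s_{c-1}}\le\ln2.$$
Hence $E_d\le5at$.

If $d$ is narrow, (7) gives $I_d+E_d\le9at<\ln(3/2)=\ln2+\delta_d$. If $d$ is wide and $g_d>5$, it gives $I_d+E_d<5=\ln2+\delta_d$. This proves (8).

Finally, sum (8) over $\log_2t\le d\le D$. In $\sum E_d$, all but $O(\log t)$ of $\delta_1,\ldots,\delta_D$ have coefficient exactly $a\sigma(t)$. The others have coefficients between $0$ and $a\sigma(t)\le\log_2t$. The omitted $I_d$ are bounded by (7). Substitution in (6) gives (5). ∎

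## IV. Main Results

We begin with the exact values of $M(a)$, and then turn to small $a$.

### A. An Infinite Staircase

**Theorem 3.** *Let $a_0\triangleq(5-\sqrt{21})/2$, and let $a_k$ be the root of (4) for $k\ge1$. Then*
$$M(a)=\begin{cases}1,&a_\star<a<1,\\ 2,&a_\infty\le a\le a_\star,\\ 2+1/k,&a_{k-1}<a\le a_k,\quad k=1,2,\ldots\end{cases}$$

*Proof.* **Upper bounds.** By Lemma 2, all $q_d=1$ if $a>a_\star$, and all $q_d\le3$ if $a>a_0$. With (3), this gives the bounds $1$ and $3$.

Let $k\ge2$ and $a_{k-1}<a\le a_\star$. Consider the stretch of $(q_d)$ from one entry $3$ to just before the next. If it contains a $1$, its mean is at most $2$. Otherwise it has length at least $k$ by Lemma 3, and its mean is at most $2+1/k$. Thus $M(a)\le2+1/k$. For $a\ge a_\infty$ this holds for every $k$, so $M(a)\le2$.

**Lower bounds.** The values $1$, $2$ and $3$ follow from $M(a)\ge m(a)$. Since $M$ is nonincreasing, it remains to attain $2+1/k$ at $a=a_k$ for $k\ge2$. Here
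$$0.736<\theta<0.755,\qquad\theta^2+\theta^3\le1.$$

We build a piece of tree from the bottom up. At *stage $j$* there are two nodes without a parent. Their weights $u\le v$ satisfy $u/(u+v)=z_j$. Leaves will be added in nondecreasing order, so a leaf's hazard rate is its share of the total weight just after it is added.

*From stage $j<k$ to stage $j+1$.* Add the leaves
$$p=v,\qquad p'=\max\{v,\ a(u+2v)/\theta\}.$$
Make $(u,v)$ and $(p,p')$ sibling pairs. The total weight becomes
$$\max\{u+3v,\ (u+2v)/\theta\}=(u+v)/F(z_j),$$
so the two parents form stage $j+1$. Since $a/\theta<1/2$,
$$u\le v=p\le p'\le u+v. \tag{10}$$
The hazard rate of $p$ is $v/(u+2v)\ge1/3>a$. That of $p'$ is $\max\{a,(1-z_j)/(3-2z_j)\}$. It lies in $[a,2/7]$, because $z_j\ge\theta^3>1/3$.

*From stage $k$ to stage $1$.* Scale so that $u+v=1$. Then $u=a/\theta^2$ by (4). Add the leaves $r_h=a/\theta^h$ for $h=1,2,3$, each with hazard rate $a$. Form the sibling pairs $(r_1,r_2)$, $(u,v)$ and $(r_3,r_1+r_2)$. If $p'$ is the last leaf of the preceding step, then
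$$p'\le r_1\le r_2=u\le v\le r_3\le r_1+r_2\le1. \tag{11}$$
Indeed, $p'\le2/7<a/\theta$. The last three inequalities are equivalent to $\theta^2+\theta^3\le1$, $\theta+\theta^2\ge1$ and $\theta^2\ge1/2$, respectively. The two remaining nodes weigh $1$ and $\theta^{-3}-1$, so they form stage $1$.

One cycle occupies $k$ levels, adds $2k+1$ leaves, and multiplies the total weight by a constant greater than $1$. Stack infinitely many rescaled cycles one beneath another, and join the top two nodes at a root.

The tree is complete, since $q_d\le3$. The total weight at depth $d$ tends to zero, so each node weighs as much as the leaves below it. The leaves thus form a source in $\mathcal H(a)$. By (10) and (11) the tree has the sibling property, so it is optimal by Lemma 1. Finally, $N_d/d\to(2k+1)/k$. ∎

**Remark 1.** On $(a_1,a_\infty)$ we have $M(a)>m(a)=2$. For example, $M(1/4)=5/2$. The value $M(a_\star)=2$ is consistent with [10]: at that point both $\mathcal G_1$ and $\mathcal G_2$ are optimal for the geometric source.

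### B. Golomb Codes of Large Parameter

In the next family, the $t$ lightest symbols of each full level are equiprobable, and all other symbols have hazard rate exactly $a$.

**Theorem 4.** *Let $t$ be an integer with $7\le t\le1/(2a)$. Put $\lambda=-\ln(1-a)$, $\gamma=-\ln(1-at)$, $J=\log_2t+4$, and*
$$m=\Big\lfloor t+\frac{\ln2-\gamma+\gamma/J}{\lambda}\Big\rfloor. \tag{12}$$
*Then $\mathcal G_m$ is optimal for a source with $1/a-(t-1)\le1/\alpha_i\le1/a$ for all $i$.*

*Proof.* We have $\lambda t\le\gamma\le\min\{\ln2,2at\}$ and $J\le t$. In particular, $m\ge t$. Define
$$x_j\triangleq e^{\gamma+\lambda(j-t)_+}\quad(1\le j\le m),\qquad G\triangleq x_m,\qquad\delta\triangleq\ln(G/2).$$
By (12), $\gamma/J-\lambda<\delta\le\gamma/J$. Hence
$$0<\delta\le\gamma/J\le\lambda t. \tag{13}$$

*The source.* Let $d_0=\lceil\log_2m\rceil$. The symbols are the pairs $(d,j)$ with $d>d_0$ and $1\le j\le m$, together with $(d_0,j)$ for $1\le j\le2^{d_0}-m$. Give $(d,j)$ the weight $G^{-d}x_j$ and the length $d$. These are the lengths of $\mathcal G_m$. Order the symbols by increasing $d$ and then decreasing $j$, so that the weights are nonincreasing.

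Direct calculation for $j\le t$, and induction for $j>t$, give
$$\frac1a+x_1+\cdots+x_j=x_j\Big(\frac1a-(t-j)_+\Big). \tag{14}$$
At $j=m$ this says $\sum_jx_j=(G-1)/a$. The symbols of length greater than $d$ therefore weigh $G^{-d}/a$ in total. By (14), the reciprocal hazard rate of $(d,j)$ is $1/a-(t-j)_+$, as claimed.

*Optimality.* We show that every set $A$ with $K(A)=2^{-c}$, $c$ an integer, satisfies
$$G^{-c}\le P(A)\le G^{1-c}. \tag{15}$$
This implies strong monotonicity, and Lemma 1 then completes the proof.

Every $(d,j)\in A$ has $d\ge c$. Since $G>2$, its weight is at most $G^{1-d}\le G^{1-c}2^{c-d}$. Summing gives the upper bound.

For the lower bound, choose $(d,j)\in A$ at random with probability $2^{c-d}$, and put $Y=d-c-(j-t)_+/t$. For each $j$ there is at most one symbol of each length. Thus, for $y\ge0$,
$$\Pr(Y>y)\le\sum_{j\ge1}2^{\,1-y-(j-t)_+/t}\le2^{1-y}\Big(t+\frac t{\ln2}\Big)\le5t\,2^{-y}.$$
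Integrating $\min\{1,5t\,2^{-y}\}$ gives $\mathbb EY\le\log_2(5t)+1/\ln2<J$. By (13) and Jensen's inequality,
$$G^cP(A)=\mathbb E\,e^{\gamma+\lambda(j-t)_+-\delta(d-c)}\ge\mathbb E\,e^{\gamma-\delta Y}\ge e^{\gamma-\delta J}\ge1.$$
This proves (15). ∎

*Example.* For $a=10^{-6}$ we have $m(a)=693147$. Theorem 4 with $t=50000$ gives a source in $\mathcal H(a)$ for which $\mathcal G_{694469}$ is optimal.

### C. The Sharp Second-Order Term

Define $\Lambda=\Lambda(a)$ by $\Lambda2^\Lambda=1/a$. As $a\to0$, we have $\Lambda\sim\log_2(1/a)$.

**Theorem 5.** *As $a\to0$,*
$$M(a)=\frac{\ln2}a+\frac1{2a\Lambda^2}+O\Big(\frac1{a\Lambda^3}\Big). \tag{16}$$

*Proof.* Let $\tau\le2^\Lambda$ be large, so that $a\tau\log_2\tau\le1$. Apply Theorem 4 with $t=\lceil\tau\rceil$. We have
$$1/\lambda=1/a+O(1),\qquad\gamma/a=t+at^2/2+O(a^2t^3).$$
Substitution in (12) gives
$$m=\frac{\ln2}a+\frac\tau{\log_2\tau}-\frac{a\tau^2}2+O\Big(\frac\tau{\log^2\tau}\Big). \tag{17}$$
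The choice $\tau=2^\Lambda=1/(a\Lambda)$ proves the lower bound in (16).

For the upper bound, let $t$ be the least integer with $a\sigma(t)\ge1$. Then $|1-a\sigma(t)|\le a\log_2t$. Also $t\log_2t=1/a+O(t)$, which gives
$$\log_2t=\Lambda+O(1),\qquad at=1/\Lambda+O(1/\Lambda^2).$$
Lemma 5 therefore applies when $a$ is small. For every source in $\mathcal H(a)$ and every optimal code, it yields
$$N_D\le D\Big(\frac{\ln2+\psi(at)}a+5\log_2t\Big)+\frac{C_t}a. \tag{18}$$
Since $\psi(at)=1/(2\Lambda^2)+O(1/\Lambda^3)$, the result follows. ∎

**Remark 2.** The converse bounds every codeword length. Let $\overline M(a)$ be the coefficient of $D$ in (18), which also has the expansion (16). For small $a$, taking $D=l_i$ gives
$$l_i\ge i/\overline M(a)-C(a)\qquad\text{for all }i,$$
where $C(a)$ does not depend on the source or on the optimal code.

### D. Hazard Rates in an Interval

One might hope to recover the value $m(a)$ by keeping the hazard rates close to $a$. For $a<b<1$, define $M(a,b)$ as in (1), using only sources with all $\alpha_i\in[a,b]$. Put $\Delta\triangleq1/a-1/b$.

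**Theorem 6.** *Let $\Delta\to\infty$. If $\Delta\ge2^\Lambda$, then $M(a,b)$ has the expansion (16). If $\Delta\le2^\Lambda$, then, uniformly in $a$,*
$$M(a,b)=\frac{\ln2}a+\frac\Delta{\log_2\Delta}-\frac{a\Delta^2}2+O\Big(\frac{\Delta\log\log\Delta}{\log^2\Delta}\Big). \tag{19}$$

*Proof.* Note that $a<1/\Delta\to0$. Take $\tau=\min\{\Delta,2^\Lambda\}$ in (17). The source used there has all $\alpha_i\in[a,b]$, because $t-1\le\Delta$. This proves both lower bounds. The first upper bound follows from $M(a,b)\le M(a)$.

Now let $\Delta\le2^\Lambda$ and $L=\log_2\Delta$, so that $a\Delta L\le1$. Since $b/a=1/(1-a\Delta)$, we have $b\le2a$ and $\ln(b/a)=a\Delta(1+O(1/L))$. Apply Lemma 5 with $t=\lceil\Delta\rceil$. We need an upper bound on the mean of the $\delta_d$.

Put $k=\lfloor\log_2(\Delta/L)\rfloor$, and let $i$ be the first index with $p_i\le s_d$. For large $d$, the index $i'=i-2^k-1$ is positive. The bounds on the hazard rates give
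$$p_{i'}\le bT_{i'}\le b(1-b)^{-2^k-1}T_i\le\frac ba(1-b)^{-2^k-1}s_d.$$
At least $2^k+1$ symbols have weight in $(s_d,p_{i'}]$. So $2^{-k}s_{d-k}\le p_{i'}$ by Lemma 4(5), and
$$\sum_{h=0}^{k-1}\delta_{d-h}\le\ln\frac ba-(2^k+1)\ln(1-b)=a\Delta\big(1+O(1/L)\big).$$
Averaging over $d$ gives
$$\limsup_{D\to\infty}\frac1D\sum_{d=1}^D\delta_d\le\frac{a\Delta}L\Big(1+O\Big(\frac{\log L}L\Big)\Big).$$
Finally, $\sigma(t)\le\Delta L$, so
$$0\le1-a\sigma(t)=1-a\Delta L+O(1/L),$$
and $\psi(at)/a=a\Delta^2/2+O(\Delta/L^2)$. Substituting these estimates in (5) proves the upper bound in (19). ∎

**Remark 3.** In (19) we have $a\Delta^2/2\le\Delta/(2\log_2\Delta)$. Hence $M(a,b)-m(a)\to\infty$ whenever $\Delta\to\infty$. The equality $M(a,b)=m(a)$ is thus possible only for bounded $\Delta$, which for small $a$ means $b-a=O(a^2)$.

## V. Conclusion

A lower bound $a$ on the hazard rates forces optimal codeword lengths to grow linearly, with worst-case slope $1/M(a)$. The criterion of Liu and Yan is the first step of this function. Below their threshold, $M(a)$ follows the Golomb parameter $m(a)$ down to $a_\infty\approx0.2637$, and then passes through every value $2+1/k$. As $a\to0$, it exceeds $m(a)$ by $(1+o(1))/(2a\log_2^2(1/a))$. We have not determined the exact value of $M(a)$ for fixed $a\le(5-\sqrt{21})/2$.
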